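# A SHORT PROOF OF THE CONDITIONAL DENSITY CRITERION FOR DIMENSION REDUCTION IN DISCRIMINANT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Velilla and Hernández (2001) on classification into finitely many groups with class densities is revisited. It states that the posterior probabilities depend only on the first $r$ coordinates if, and only if, the conditional density of the other coordinates given these is almost surely common to all the classes present. The theorem is obtained here from Bayes' formula and one application of Tonelli's theorem, with no positivity or continuity assumptions. The same computation bounds the increase in the Bayes error when the condition fails. For normal classes with nonsingular covariance matrices, strong consistency of the associated sample rule is also given a short proof, provided that the number of coordinates retained is at least the rank of the dimension matrix.

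*AMS subject classification:* 62H30.

*Key words and phrases:* Bayes error, conditional density, plug-in rule, sufficient reduction, total variation.

## 1. INTRODUCTION: BAYES RULES AND CHANGES OF COORDINATES

Suppose that an individual with feature vector $\mathbf x\in\mathbb R^p$ is to be allocated to one of $k$ groups. Velilla and Hernández (2001), hereafter VH, ask when the features can be transformed so that $r<p$ coordinates classify as well as all $p$. Their theorem 8, taken here as their main result, gives a criterion in terms of conditional densities and is the tool they use for heteroscedastic normal models. The purpose of this paper is to prove it, in full, by a single identity. Their theorems 5 to 7 and their consistency result are proved as well. This section reviews earlier arguments and fixes the notation.

The criterion belongs to the theory of conditional independence (Dawid, 1979) and of sufficient reductions (Cook, 2007 sec. 8.2). For discrete variables, or for positive continuous densities, it is a familiar consequence of Bayes' formula. In general the densities may vanish, the classes may have different supports, and one exceptional set must serve for the whole conditional distribution. VH pass first to conditional independence and construct versions of the conditional probabilities. They then collect an exceptional set for each rational rectangle, take limits, and identify two measures through their distribution functions. The abstract equivalence of forward and inverse reductions (see e.g. Tasche, 2021, proposition 3.8) is stated one event at a time, so it still leaves the passage to densities to be made. A further route combines that equivalence with the characterization of conditional independence by a product identity for densities (Lauritzen, 1996 chap. 3; Studený, 2005 chap. 2), which requires its own proof.

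The argument of section 3 avoids these intermediate results by integrating the absolute difference of the two posteriors. Writing a total variation distance as an average of conditional distances is a known device. It appears for discrete distributions in Canonne et al. (2018, lemma 2.1), and for the distance to unconditional independence in Perrone (2022, sec. 3.2.3) and Lemańczyk, Lemańczyk and de la Rue (2024, proposition 5.3). What is offered here is the observation that this device alone gives the whole of the VH theorem, exceptional set included. None of the works just cited is needed in the proofs.

Let $\mathbf g\in\{1,\dots,k\}$ be the group label, with priors $\pi_i=P[\mathbf g=i]>0$ and posteriors $\pi_i(\mathbf x)=P[\mathbf g=i\mid\mathbf x]$. A rule is a Borel map $d:\mathbb R^p\to\{1,\dots,k\}$. Conditioning on $\mathbf x$ shows that its error is

$$L[d]=P[d(\mathbf x)\ne\mathbf g]=1-E[\pi_{d(\mathbf x)}(\mathbf x)]. \tag{1}$$

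Any rule that selects a largest posterior therefore attains the minimum $L^*=1-E[\max_i\pi_i(\mathbf x)]$, the Bayes error.

Let $t$ be a bijection of $\mathbb R^p$ that is Borel measurable together with its inverse. For $1\le r<p$, split $\mathbf y=t(\mathbf x)$ into its first $r$ coordinates $\mathbf u$ and its last $p-r$ coordinates $\mathbf v$. These are $\mathbf y_r$ and $\mathbf y_{(r)}$ in VH. Write

$$q_i=q_i(\mathbf u,\mathbf v)=P[\mathbf g=i\mid\mathbf y],\qquad \eta_i=\eta_i(\mathbf u)=P[\mathbf g=i\mid\mathbf u].$$

The vectors $\mathbf x$ and $\mathbf y$ generate the same $\sigma$-field. Hence $L^*$ and the Bayes error $L_r^*$ based on $\mathbf u$ alone are

$$L^*=1-E[\max_i q_i],\qquad L_r^*=1-E[\max_i\eta_i]. \tag{2}$$

## 2. TRANSFORMATIONS THAT PRESERVE THE BAYES ERROR

A rule based on $\mathbf u$ is also a rule based on $\mathbf y$, so $L_r^*\ge L^*$. The case of equality is named as in VH.

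**Definition 1** *The map $t$ is a dimension reduction transformation (d.r.t.) to $r$ coordinates if $L_r^*=L^*$.*

The next statement contains theorems 5 to 7 of VH. It is standard (compare Devroye, Györfi and Lugosi, 1996 sec. 32.3), and it is not used in section 3.

**Proposition 2**

*i) The map $t$ is a d.r.t. if, and only if, some Bayes rule based on $\mathbf y$ is almost surely (a.s.) equal to a rule based on $\mathbf u$.*

*ii) The following conditions are equivalent, and each implies that $t$ is a d.r.t.: (a) every $q_i$ is a.s. a Borel function of $\mathbf u$; (b) $q_i=\eta_i$ a.s. for every $i$; (c) $\mathbf g$ and $\mathbf v$ are conditionally independent given $\mathbf u$.*

**Proof.** See appendix 6.1. ■

## 3. THE CASE OF CLASS DENSITIES

Assume that, given $\mathbf g=i$, the vector $\mathbf y$ has a Borel density $f_i(u,v)$, with values in $[0,\infty)$, with respect to Lebesgue measure. This includes the setting of VH, where $\mathbf x$ has class densities and $t^{-1}$ is continuously differentiable. Put

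$$f=\sum_i\pi_if_i,\qquad a_i(u)=\int f_i(u,v)\,dv,\qquad a=\sum_i\pi_ia_i,$$

$$A=\{u:0<a(u)<\infty\},\qquad A_i=\{u\in A:a_i(u)>0\}.$$

Since $a$ is the density of $\mathbf u$, one has $P[\mathbf u\in A]=1$. The posteriors are

$$q_i=\frac{\pi_if_i}{f}\ \text{ where } f>0,\qquad \eta_i=\frac{\pi_ia_i}{a}\ \text{ on } A,$$

and both are set equal to $\pi_i$ elsewhere. The conditional densities are

$$f_i(v\mid u)=\frac{f_i(u,v)}{a_i(u)}\ \ (u\in A_i),\qquad f(v\mid u)=\frac{f(u,v)}{a(u)}\ \ (u\in A).$$

### 3.1 The criterion in terms of conditional densities

**Theorem 3** (VH, theorem 8) *Suppose that $\mathbf y$ has class densities as above. Then $q_i=\eta_i$ a.s. for $i=1,\dots,k$ if, and only if, there is a Borel set $B\subseteq A$ with $P[\mathbf u\in B]=1$ such that, for every $i$ and every $u\in A_i\cap B$,*

$$f_i(v\mid u)=f(v\mid u)\quad\text{for Lebesgue almost all } v. \tag{3}$$

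**Proof.** Let $\delta_i(u)=\int|f_i(v\mid u)-f(v\mid u)|\,dv$ for $u\in A_i$, and $\delta_i(u)=0$ otherwise. Since $q_if=\pi_if_i$ everywhere, for $u\in A$ one has

$$q_i(u,v)f(v\mid u)=\pi_if_i(u,v)/a(u).$$

If $u\in A_i$, the right side equals $\eta_i(u)f_i(v\mid u)$, and therefore

$$\int|q_i(u,v)-\eta_i(u)|\,f(v\mid u)\,dv=\eta_i(u)\delta_i(u). \tag{4}$$

If $u\in A\setminus A_i$, then $\eta_i(u)=0$ and the integral is $\pi_ia_i(u)/a(u)=0$, so (4) holds again. By Tonelli's theorem $\delta_i$ is Borel, and integrating (4) against $a(u)\,du$ over $A$ gives

$$E|q_i-\eta_i|=E[\eta_i(\mathbf u)\delta_i(\mathbf u)]. \tag{5}$$

Thus $q_i=\eta_i$ a.s. for all $i$ if, and only if, the Borel set

$$B_0=\{u\in A:\eta_i(u)\delta_i(u)=0\text{ for all } i\}$$

has probability one. As $\eta_i>0$ on $A_i$, the set $B_0$ consists exactly of the points $u\in A$ at which (3) holds for every $i$ with $u\in A_i$. So a set $B$ as in the statement exists if, and only if, $B_0$ has probability one. ■

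VH define $A$ by $a(u)>0$ alone. Neither this difference nor another choice of versions of the marginal densities affects the statement, because $B$ can be intersected with the set of probability one on which all the marginals are finite and agree with the integrals above.

Identity (5) is also informative when (3) fails.

**Corollary 4** *If $\mathbf y$ has class densities, then*

$$0\le L_r^*-L^*\le\frac12\sum_{i=1}^kE[\eta_i(\mathbf u)\delta_i(\mathbf u)]. \tag{6}$$

*In particular, the condition of theorem 3 makes $t$ a d.r.t.*

**Proof.** One has $\max_iq_i-\max_i\eta_i\le\sum_i(q_i-\eta_i)_+$. Since $Eq_i=E\eta_i=\pi_i$, the $i$th summand has expectation $\frac12E|q_i-\eta_i|$. Now apply (2) and (5). ■

Related bounds, in terms of Kullback–Leibler divergence and squared loss, are given by Rimanic et al. (2020, sec. 4.1).

### 3.2 Example

Take $p=k=2$, $r=1$, equal priors and $0\le\theta\le1$. Let $\mathbf y$ be uniform on $(0,2)\times(0,1)$ in the first class and on $(1,3)\times(\theta,1+\theta)$ in the second. Then $A_1=(0,2)$ and $A_2=(1,3)$ are different sets. Outside their intersection both $\delta_i$ vanish. On the intersection, which has probability $1/2$, one has $\eta_i=1/2$ and $\delta_i=\theta$. The condition of theorem 3 thus holds only for $\theta=0$, and the bound in (6) is $\theta/4$. Direct calculation gives $L_1^*=1/4$ and $L^*=(1-\theta)/4$, so the constant $1/2$ in (6) cannot be lowered.

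## 4. CONSISTENCY OF THE DATA BASED REDUCTION

VH complete their theory with a strongly consistent sample rule for normal classes. Their proof introduces auxiliary pseudo densities on $\mathbb R^p$ and relies on an $L_1$ bound for plug-in rules, a convergence lemma for integrals of density estimators, and convergence of eigenprojections. These tools can be replaced by compactness of the orthogonal group and bounded convergence. The passage from pointwise convergence of estimated densities to consistency is classical (see Glick, 1972).

### 4.1 Normal classes with unequal covariance matrices

Let $\mathbf x\mid\mathbf g=i\sim N_p(\boldsymbol\mu_i,\boldsymbol\Sigma_i)$, with every $\boldsymbol\Sigma_i$ positive definite. Define $\boldsymbol\mu=\sum_i\pi_i\boldsymbol\mu_i$, $\boldsymbol\Sigma=\sum_i\pi_i\boldsymbol\Sigma_i$ and

$$\mathbf b_i=\boldsymbol\Sigma^{-1/2}(\boldsymbol\mu_i-\boldsymbol\mu),\qquad \mathbf C_i=\boldsymbol\Sigma^{-1/2}\boldsymbol\Sigma_i\boldsymbol\Sigma^{-1/2}.$$

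The dimension matrix, which VH take from Schott (1993), is

$$\mathcal D=\sum_i\pi_i[\mathbf b_i\mathbf b_i'+(\mathbf C_i-\mathbf I)^2].$$

Let $s$ be its rank and fix $r$ with $s\le r\le p$. Write $\phi_r(\cdot\,;\mathbf m,\mathbf Q)$ for the $N_r(\mathbf m,\mathbf Q)$ density, with the convention $\phi_0=1$.

Take any orthogonal $\mathbf U=(\mathbf U_1\mid\mathbf U_2)$, with $r$ columns in $\mathbf U_1$, such that $\mathbf U'\mathcal D\mathbf U$ is diagonal with nonincreasing entries. Each column $\mathbf w$ of $\mathbf U_2$ satisfies

$$0=\mathbf w'\mathcal D\mathbf w=\sum_i\pi_i[(\mathbf b_i'\mathbf w)^2+\|(\mathbf C_i-\mathbf I)\mathbf w\|^2].$$

Hence $\mathbf U_2'\mathbf b_i=\mathbf 0$ and $\mathbf C_i\mathbf U_2=\mathbf U_2$, and the class densities of $\mathbf y=\mathbf U'\boldsymbol\Sigma^{-1/2}(\mathbf x-\boldsymbol\mu)$ factor as

$$f_i(u,v)=\phi_r(u;\mathbf U_1'\mathbf b_i,\mathbf U_1'\mathbf C_i\mathbf U_1)\,\phi_{p-r}(v;\mathbf 0,\mathbf I).$$

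For $0<r<p$ this gives (3), so the transformation is a d.r.t. In all cases $\pi_i(x)$ equals, up to a positive factor that does not depend on $i$, the score

$$S_i(x)=\pi_i\,\phi_r\big(\mathbf U_1'\boldsymbol\Sigma^{-1/2}(x-\boldsymbol\mu);\,\mathbf U_1'\mathbf b_i,\,\mathbf U_1'\mathbf C_i\mathbf U_1\big). \tag{7}$$

### 4.2 The sample rule

From $n$ independent copies of $(\mathbf x,\mathbf g)$, compute the class proportions, means and covariance matrices. Substitute them for $\pi_i$, $\boldsymbol\mu_i$ and $\boldsymbol\Sigma_i$ in the definitions above, and denote the results by hats. Let $\widehat{\mathbf U}$ be a measurably chosen orthogonal matrix that diagonalizes $\widehat{\mathcal D}$ with nonincreasing entries, and let $\widehat S_i$ be the resulting version of (7).

The rule $\widehat d_n(x)$ selects the smallest index that maximizes $\widehat S_i(x)$. It is defined arbitrarily if some class is unobserved or has a singular sample covariance matrix. For $r=s$ it is the rule (58) of VH. Let $L_n$ be its probability of error conditional on the sample.

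**Theorem 5** *For normal classes with positive definite covariance matrices and $s\le r\le p$, one has $L_n\to L^*$ with probability one.*

**Proof.** Fix a sample sequence along which all the estimators, other than $\widehat{\mathbf U}$, converge to their population values. By appendix 6.2, almost every sample sequence has this property.

Every subsequence contains a further one along which $\widehat{\mathbf U}$ tends to an orthogonal matrix $\mathbf U$. Then $\mathbf U'\mathcal D\mathbf U=\lim\widehat{\mathbf U}'\widehat{\mathcal D}\widehat{\mathbf U}$ is diagonal with nonincreasing entries, so subsection 4.1 applies to this $\mathbf U$. Along the further subsequence, $\widehat S_i(x)\to S_i(x)$ for all $i$ and $x$.

There are finitely many classes, so for each $x$ the index $\widehat d_n(x)$ eventually maximizes $S_i(x)$, and with it $\pi_i(x)$. If $P_{\mathbf x}$ is the distribution of $\mathbf x$, then (1) and bounded convergence give

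$$L_n-L^*=\int\big[\max_i\pi_i(x)-\pi_{\widehat d_n(x)}(x)\big]\,P_{\mathbf x}(dx)\to0$$

along the further subsequence. As the first subsequence was arbitrary, $L_n\to L^*$. ■

## 5. FINAL COMMENTS

The proof of theorem 3 treats both implications at once and exhibits the largest admissible set $B$, namely $B_0$. It uses no property of Lebesgue measure other than Tonelli's theorem. It therefore applies unchanged to densities with respect to any product of two $\sigma$-finite measures, and in particular to discrete or mixed features.

In theorem 5 the rank $s$ need not be known exactly. Since $r$ takes finitely many values, the conclusion persists for a data dependent choice $r_n\le p$ such that, with probability one, $r_n\ge s$ for all large $n$. Nothing is asserted when fewer than $s$ coordinates are retained.

## 6. APPENDIX

### 6.1 Proof of Proposition 2

For part *i)*, if $L_r^*=L^*$, a Bayes rule based on $\mathbf u$ is also a Bayes rule based on $\mathbf y$. Conversely, a rule based on $\mathbf u$ that agrees a.s. with a Bayes rule has error $L^*$, so $L_r^*\le L^*$.

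For part *ii)*, (a) and (b) are equivalent because $\eta_i=E[q_i\mid\mathbf u]$, and (b) gives $L_r^*=L^*$ by (2). For Borel sets $F\subseteq\mathbb R^r$ and $G\subseteq\mathbb R^{p-r}$, conditioning gives

$$E[(q_i-\eta_i)I_F(\mathbf u)I_G(\mathbf v)]=E\big[I_F(\mathbf u)\{P[\mathbf v\in G,\mathbf g=i\mid\mathbf u]-\eta_iP[\mathbf v\in G\mid\mathbf u]\}\big].$$

Finite measures are determined by their values on rectangles, so the left side vanishes for all $F$, $G$ and $i$ exactly when (b) holds. The right side does so exactly when (c) holds. ■

### 6.2 Convergence of the sample moments

By the strong law of large numbers, the sample averages of $I_{\{\mathbf g=i\}}$, $\mathbf xI_{\{\mathbf g=i\}}$ and $\mathbf x\mathbf x'I_{\{\mathbf g=i\}}$ converge a.s. to $\pi_i$, $\pi_i\boldsymbol\mu_i$ and $\pi_i(\boldsymbol\Sigma_i+\boldsymbol\mu_i\boldsymbol\mu_i')$ respectively. Since $\pi_i>0$, the class proportions, means and covariance matrices converge a.s., and the last of these are eventually positive definite. The inverse square root is continuous on positive definite matrices, so $\widehat{\boldsymbol\mu}$, $\widehat{\boldsymbol\Sigma}^{-1/2}$, $\widehat{\mathbf b}_i$, $\widehat{\mathbf C}_i$ and $\widehat{\mathcal D}$ converge on the same event. ■

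## REFERENCES

[1] Canonne, C. L., Diakonikolas, I., Kane, D. M. and Stewart, A. (2018). Testing conditional independence of discrete distributions. arXiv:1711.11560.

[2] Cook, R. D. (2007). Fisher lecture: dimension reduction in regression. *Statistical Science*, **22**, 1-26.

[3] Dawid, A. P. (1979). Conditional independence in statistical theory. *Journal of the Royal Statistical Society* B, **41**, 1-31.

[4] Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* New York: Springer.

[5] Glick, N. (1972). Sample-based classification procedures derived from density estimators. *Journal of the American Statistical Association*, **67**, 116-122.

[6] Lauritzen, S. L. (1996). *Graphical Models.* Oxford: Clarendon Press.

[7] Lemańczyk, M., Lemańczyk, M. D. and de la Rue, T. (2024). A note on Sarnak processes. arXiv:2403.20054.

[8] Perrone, P. (2022). Markov categories and entropy. arXiv:2212.11719.

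[9] Rimanic, L., Renggli, C., Li, B. and Zhang, C. (2020). On convergence of nearest neighbor classifiers over feature transformations. arXiv:2010.07765.

[10] Schott, J. R. (1993). Dimensionality reduction in quadratic discriminant analysis. *Computational Statistics and Data Analysis*, **16**, 161-174.

[11] Studený, M. (2005). *Probabilistic Conditional Independence Structures.* London: Springer.

[12] Tasche, D. (2021). Calibrating sufficiently. arXiv:2105.07283.

[13] Velilla, S. and Hernández, A. (2001). Dimension reduction transformations in discriminant analysis. Working Paper 01-66, Statistics and Econometrics Series 14, Universidad Carlos III de Madrid.
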